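# The Size–Sample Tradeoff of Sparse Covariance Sketching

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how small a sketch of T Gaussian samples can be if it must reveal the K non-zero off-diagonal entries of their covariance matrix $\Sigma\in\mathbb R^{n\times n}$, each of magnitude at least $\rho$. We show that, up to logarithmic factors, $K+n^2/(\rho^2(T+n))$ quadratic measurements are necessary, and that they are sufficient once $T\gtrsim\log(n)/\rho^2$. The lower bound covers every design and every decoder, even in exact real arithmetic. The same expression gives the optimal number of bits among *all* sketches that do not depend on the order of the samples, so no choice of non-linear features improves on quadratic ones. The tradeoff has a jump: for constant $\rho$, the required number of samples falls from about $n$ to about $\log(n)$ as the sketch size crosses a polylogarithmic window around $n$. It also yields an exponential separation between sketching and streaming on i.i.d. data. With $n/\log^3(n)$ bits, every order-invariant sketch needs more than $n$ samples, whereas a streaming algorithm needs only polylogarithmically many. The main tool is a general inequality showing that the power of an order-invariant sketch to distinguish two distributions is determined by its first-order response to a single sample.**

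## I. Introduction

A standard way to estimate a sparse covariance matrix from a stream $x_1,\dots,x_T\in\mathbb R^n$ is to keep only the averages

$$y_l=\frac1T\sum_{t=1}^T(a_l^\top x_t)^2=a_l^\top\Sigma a_l+w_l,\qquad 1\le l\le m. \tag{1}$$

Pedarsani, Lee and Ramchandran [1] construct the vectors $a_l$ from sparse-graph codes. They recover $K$ randomly placed entries from $\Theta(K\log^2(n))$ measurements, modeling the errors $w_l$ as independent with constant variance. In (1), however, $w_l$ is a sampling error, and for their design its variance is constant only when $T$ is of order $n^2/K$. Without sketching, $\mathcal O(\log(n))$ samples would do. This raises the question of whether a better design, a better decoder, or features other than squares can avoid the polynomial loss. We answer it by determining the tradeoff between sketch size and sample size.

Earlier work falls into two groups. The first concerns sketches. Recovery guarantees for quadratic measurements appear in [1]–[4], and Pagh [5] finds the large entries of a sample covariance matrix by hashing. Compressive learning [6] replaces the squares in (1) by general features. The lower bounds of [7] concern a different model, in which every sample is projected but nothing is averaged. The second group concerns arbitrary algorithms with $s$ bits of memory. Following Shamir [8], Dagan and Shamir [9] prove $sT=\tilde\Omega(n^2/\rho^2)$ for finding a correlated pair. Their Gaussian theorem needs $\rho\lesssim n^{-3}$, and they observe that some smallness assumption is unavoidable. Garg et al. [10] allow constant signal strength, and prove bounds on $sT$ for sparse PCA that are nearly linear in $n$. For worst-case streams, the relation between sketching and streaming is studied in [11]–[13].

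Our lower bound cannot follow from any bound for general memory-limited algorithms, because it is false for them (Theorem 4). We use the fact that a sketch is a sum of *commuting* terms. The proof has three steps. First, we expand the distribution of the sketch in powers of the perturbation, and use commutativity to bound every term by a power of the first one. Second, we bound the first term by the information that the sketch carries. Third, we show that a real quadratic measurement carries only logarithmically many useful bits.

Each step builds on a classical idea. The first uses the smoothing of convolution expansions familiar from compound Poisson approximation [14], which also underlies Yosida's criterion for analytic semigroups [15]. The second is in the spirit of Fisher information bounds under communication constraints [16]. The third uses the parametrization of quadratic systems by Lagrange multipliers [17], [18]. The algorithms are known or elementary, and we include them to show that the lower bounds are tight.

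**Notation and Paper Organization.** We write $[n]=\{1,\dots,n\}$ and $N=\binom n2$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total variation norm of a signed measure. The standard Gaussian measure on $\mathbb R$ is $\gamma$.

Section II defines the model and Section III states the results. Sections IV and V prove the lower bounds for finite and infinite precision. Section VI gives the algorithms, and Section VII concludes.

## II. Problem Formulation

The samples $x_1,\dots,x_T$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=[\sigma_{ij}]$ has unit diagonal. Let

$$\mathcal S=\{(i,j):\ i<j,\ \sigma_{ij}\ne0\}.$$

We call $\Sigma$ *$(K,\rho)$-sparse* if $|\mathcal S|\le K$ and $|\sigma_{ij}|\ge\rho$ on $\mathcal S$.

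An *additive sketch* consists of a commutative monoid $(G,+)$ and a feature map $\phi:\mathbb R^n\to G$. After $k$ samples its state is

$$Y_k=\phi(x_1)+\dots+\phi(x_k).$$

Here $G$ is a standard Borel space and all maps are measurable. The map $\phi$ may use fresh randomness for each sample. The whole design may depend on a random seed, which the decoder knows and which is not charged. The sketch has *size $s$* if, for each seed and each $k\le T$, the state $Y_k$ has at most $2^s$ possible values.

A *quadratic sketch with $m$ measurements* has $G=\mathbb R^m$ and $\phi(x)=(x^\top Q_lx)_{l=1}^m$ for arbitrary symmetric matrices $Q_l$. This includes (1), and no limit is placed on precision.

**Example** Additive sketches include averages of arbitrary features, linear sketches over finite fields, Bloom filters and min-hash samples. They also include every streaming algorithm whose state, for a fixed seed, depends only on the multiset of samples read so far. To see this, take multisets $\mathcal M$ and $\mathcal M'$ of given sizes. Reading $\mathcal M$ first shows that the state for their union depends on $\mathcal M$ only through its state. The same holds for $\mathcal M'$. Hence the pairs (number of samples, state), with an absorbing element for counts above $T$, form a commutative monoid.

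The decoder is an arbitrary function that maps $Y_T$ to a list $\hat{\mathcal S}$ of at most $K$ pairs. We use two criteria.

1) Weak recovery: $\mathbb E|\hat{\mathcal S}\cap\mathcal S|\ge K/2$. Our lower bounds require only this.
2) Exact recovery: $\hat{\mathcal S}=\mathcal S$ with probability $1-\mathcal O(1/n)$, for every $(K,\rho)$-sparse $\Sigma$. Our algorithms achieve this.

## III. Main Results

The lower bounds hold already for uniformly random supports, the setting of [1]. Let $A$ be a symmetric matrix with zero diagonal, with independent random signs on a uniformly chosen set of $K$ pairs, and with zeros elsewhere.

*Assumption 1:* We have $1\le K\le N/100$, and the event $\mathcal E=\{\rho\|A\|\le1/8\}$ has probability at least $1/2$. The covariance is $\Sigma=I+\rho A$, with $A$ conditioned on $\mathcal E$.

The event $\mathcal E$ keeps $\Sigma$ well conditioned. For $K=1$ the assumption allows every $\rho\le1/8$. For $K\le n^{1-\delta}$ and large $n$ it allows every $\rho\le c\delta$, since each row of $A$ then has $\mathcal O(1/\delta)$ non-zero entries with high probability. In general it allows $\rho^2\le c/(K/n+\log(n))$, by the norm bound of [19].

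*Theorem 1:* Under Assumption 1, every additive sketch of size $s$ that achieves weak recovery from $T$ samples satisfies

$$s\ \ge\ c\left(K\log\frac NK+\frac{n^2}{\rho^2\,(T+n\log^2(n))}\right). \tag{2}$$

*Theorem 2:* Under Assumption 1, every quadratic sketch with $m$ measurements that achieves weak recovery from $T$ samples satisfies (2) with $s$ replaced by $m\log(nT)$.

For the upper bounds, let $T_0=\lceil C_0\log(n)/\rho^2\rceil$ for a sufficiently large absolute constant $C_0$, and let

$$M^*=K+\frac{n^2}{\rho^2(T+n)}.$$

*Theorem 3:* Let $T\ge T_0$. Exact recovery from at most $T$ samples is achieved by a quadratic sketch of the form (1) with $\mathcal O(M^*\log^2(n))$ measurements. It is also achieved by an additive sketch of size $\mathcal O(M^*\log^2(n)\log(nT))$.

*Theorem 4:* Let $s\ge C(K+\rho^{-2})\log(n)$. There is a one-pass algorithm with $s$ bits of memory, whose state depends on the order of the samples, that achieves exact recovery from at most $T_0(1+8nT_0/s)^2$ samples.

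The method also applies to correlations of higher order.

*Theorem 5:* Let $2\le r\le n/2$ and $0<\rho\le1$. Let $\theta$ be a uniformly random $r$-subset of $[n]$, and let the samples have law $2^{-n}(1+\rho\prod_{i\in\theta}x(i))$ on $\{\pm1\}^n$. If an additive sketch of size $s\le cn/(\rho^2r^4\log^3(n))$ identifies $\theta$ with probability at least $1/2$, then

$$T\ge c\binom nr\Big/(s\rho^2).$$

We prove Theorem 1 in Section IV, Theorem 2 in Section V, Theorems 3 and 4 in Section VI, and Theorem 5 in Appendix C. Table I summarizes the results for constant correlations.

| Bits or measurements $s$ | $K\lesssim s\ll n$ | $s\gg n$ |
|---|---|---|
| Quadratic sketches (necessary and sufficient) | $n^2/s$ | $1$ |
| All additive sketches (necessary and sufficient) | $n^2/s$ | $1$ |
| Order-dependent streaming (sufficient) | $n^2/s^2$ | $1$ |

TABLE I: Number of samples for constant $\rho$ and $K\le n^{1-\delta}$. Entries and ranges are up to logarithmic factors.

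**Remark** Let $\rho$ be a small constant and $K\le n^{1-\delta}$. A quadratic sketch with $K\,\mathrm{polylog}(n)$ measurements needs $n^2/(K\,\mathrm{polylog}(n))$ samples, so the sample size implicit in [1] cannot be avoided. Even $n/\log^4(n)$ measurements need more than $n$ samples. Yet $\mathcal O(n\log(n))$ measurements need only $\mathcal O(\log(n))$ samples (Section VI).

**Remark** In the same regime, take $s=n/\log^3(n)$. Theorem 1 forces $T=\Omega(n\log^3(n))$ for additive sketches, while Theorem 4 uses $\mathcal O(\log^9(n))$ samples.

## IV. Finite-Precision Case

By averaging, we may fix the seed and any randomness of the decoder. We do so in all the lower bounds.

### A. Analysis of an Additive Sketch

Let $P_0$ and $P_1$ be two laws for one sample, and let $\mu$ and $\nu$ be the corresponding laws of $\phi(x)$. We write convolution on $G$ as multiplication, so $Y_k$ has law $\mu^k$ or $\nu^k$. Convolution of signed measures is commutative, and the norm of a product is at most the product of the norms. Define

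$$\Delta=\nu-\mu,\qquad L_k=k\|\Delta\mu^{k-1}\|.$$

If $\Lambda=dP_1/dP_0$ exists, then

$$L_k=\mathbb E_0\left|\mathbb E_0\Big[\sum_{t=1}^k(\Lambda(x_t)-1)\,\Big|\,Y_k\Big]\right|. \tag{3}$$

Indeed, for each $t$, the function $\mathbb E_0[\Lambda(x_t)-1\mid Y_k]$ is the density of $\Delta\mu^{k-1}$ with respect to $\mu^k$.

The quantity $L_k$ measures only the first-order effect of the perturbation, and it is computed entirely under $P_0$. The next lemma shows that it nevertheless determines what any decoder can distinguish.

*Lemma 1:* Let $L$ be the maximum of $L_k$ over powers of two $k\le T$. Then

$$2^{-10}\min(1,L)\ \le\ \max_{t\le T}\|\nu^t-\mu^t\|\ \le\ 8eL.$$

*Proof:* For $t\le T$, the binomial theorem gives

$$\nu^t-\mu^t=\sum_{j=1}^t\binom tj\Delta^j\mu^{t-j}.$$

Given $j$, let $k$ be the largest power of two with $jk\le t$, so that $k>t/(2j)$. By commutativity, we can give each factor $\Delta$ its own $k-1$ factors $\mu$:

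$$\|\Delta^j\mu^{t-j}\|=\|(\Delta\mu^{k-1})^j\mu^{t-jk}\|\le(2jL/t)^j. \tag{4}$$

Since $\binom tj\le(et/j)^j$, the $j$-th term has norm at most $(2eL)^j$. If $2eL\le1/2$, the sum is at most $4eL$. Otherwise $\|\nu^t-\mu^t\|\le2\le8eL$. This proves the upper bound.

For the lower bound, let $k$ be the first power of two with $L_k\ge\min(1,L)$. Since $L_1\le2$ and $L_{2k'}\le2L_{k'}$, we have $L_k\le2$. If $k<2^9$, use $\|\nu-\mu\|\ge L_k/k$. Otherwise set $t=2^{-9}k$, expand $(\nu^t-\mu^t)\mu^{k-t}$, and apply (4) with $(k,L_k)$ in place of $(t,L)$. This gives

$$\|\nu^t-\mu^t\|\ge2^{-9}L_k-\sum_{j\ge2}(2^{-8}eL_k)^j\ge2^{-10}L_k.\qquad\blacksquare$$

We will combine the upper bound with the elementary estimate

$$\sum_{j\ge0:\ 2^j\le T}\sqrt{2^j+a}\le C\big(\sqrt T+\sqrt a\log(a)\big),\qquad a\ge2. \tag{5}$$

### B. Analysis of One Correlated Pair

Let $\Lambda_\beta(x,x')$ be the density, with respect to $\gamma\otimes\gamma$, of two standard Gaussians with correlation $\beta$. The next lemma bounds (3) for all pairs at once. It does not use additivity.

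*Lemma 2:* Let $n\ge3$, and let $X\in\mathbb R^{n\times k}$ have i.i.d. standard Gaussian entries. Suppose that $I(X;Y)\le s$, $|\beta|\le1/2$ and $\beta^2s\le n$. Then

$$\sum_{j<i}\mathbb E\left|\mathbb E\Big[\sum_{t=1}^k(\Lambda_\beta(X_{it},X_{jt})-1)\,\Big|\,Y\Big]\right|\le C|\beta|\,n\sqrt{s(k+n)}.$$

*Proof:* See Appendix A. $\blacksquare$

For $\theta=\{i,j\}$, let $E_\theta=e_ie_j^\top+e_je_i^\top$. Let $\mu$ and $\nu_\theta$ be the laws of $\phi(x)$ under $\mathcal N(0,I)$ and $\mathcal N(0,I+\beta E_\theta)$.

*Lemma 3:* Let $n\ge3$ and $|\beta|\le1/2$. Suppose that $I(x_1,\dots,x_k;Y_k)\le s$ under $\mathcal N(0,I)$ for every $k\le T$. Then

$$\frac1N\sum_\theta\|\nu_\theta^T-\mu^T\|\le\frac{C|\beta|\sqrt s}{n}\big(\sqrt T+\sqrt n\log(n)\big).$$

*Proof:* If $\beta^2s>n$, the bound is trivial because the left side is at most $2$. Otherwise apply Lemma 1 to each $\theta$, and bound the maximum over powers of two by their sum. By (3) and Lemma 2, the average of $L_k$ over $\theta$ is at most $C|\beta|\sqrt{s(k+n)}/n$. Now use (5). $\blacksquare$

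### C. Analysis of K Correlated Pairs

We use a notion of size that also applies to real measurements. Let $k\le T$, and let $V\in\mathbb R^{n\times k}$ be any random matrix with $\mathbb E\|V\|_F^2\le3nk$. Let $Z$ be an independent standard Gaussian matrix, and feed the columns of $(V+Z)/2$ to the sketch. We say that the sketch has *capacity at most $s$* if $I(V;Y_k)\le s$ for all such $k$ and $V$.

*Lemma 4:* Under Assumption 1, an additive sketch of capacity at most $s$ that achieves weak recovery satisfies (2).

*Proof:* It suffices to prove the bound for each of the two terms.

*First term.* Each sample can be written as $(v+z)/2$, with independent $v\sim\mathcal N(0,4\Sigma-I)$ and $z\sim\mathcal N(0,I)$. Since $\mathbb E\|v\|^2=3n$, data processing gives $I(\mathcal S;\hat{\mathcal S})\le s$.

Let $\lambda=\log(N/K)$, and let $\mathcal S'$ be a copy of $\mathcal S$ independent of $\hat{\mathcal S}$. The law of $\mathcal S'$ is at most twice the uniform law. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable. Hence

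$$\mathbb E\,e^{\lambda|\hat{\mathcal S}\cap\mathcal S'|}\le2\Big(1+\frac KN(e^\lambda-1)\Big)^K\le2^{K+1}.$$

The variational formula for relative entropy now gives

$$s\ge\frac{\lambda K}2-(K+1)\log(2)\ge\frac{\lambda K}6,$$

where the last step uses $N/K\ge100$.

*Second term.* Generate the unconditioned matrix $A$ as $A'+\epsilon E_\theta$. Here $A'$ has $K-1$ random signed pairs, $\epsilon$ is a random sign, and $\theta$ is uniform among the remaining pairs. Given $A$, the pair $\theta$ is uniform on its support. Weak recovery and $\Pr(\mathcal E)\ge1/2$ therefore give

$$\Pr(\mathcal E\text{ and }\theta\in\hat{\mathcal S})\ge1/4.$$

Fix $A'$ and $\epsilon$ for which this holds conditionally. On $\mathcal E$ we have $\rho\le1/8$, because $\|A\|\ge1$. The fixed matrix thus satisfies $\rho\|A'\|\le1/4$.

A sample with covariance $I+\rho A'+\epsilon\rho E_\theta$ can be generated as $x=(u+w+z)/2$, from independent vectors

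$$u\sim\mathcal N(0,I+4\epsilon\rho E_\theta),\qquad w\sim\mathcal N(0,2I+4\rho A'),\qquad z\sim\mathcal N(0,I).$$

The laws of $w$ and $z$ do not depend on $\theta$. So $u\mapsto\phi((u+w+z)/2)$ is a randomized feature map, and it defines an additive sketch of the vectors $u_t$. When $u\sim\mathcal N(0,I)$ we have $\mathbb E\|u+w\|^2=3n$, and the capacity bound gives $I(u_1,\dots,u_k;Y_k)\le s$. Thus Lemma 3 applies to this sketch with $\beta=4\epsilon\rho$.

Since the decoder lists at most $K$ pairs,

$$\frac{N-K+1}4\le\sum_\theta\nu_\theta^T(\theta\in\hat{\mathcal S})\le K+\sum_\theta\|\nu_\theta^T-\mu^T\|.$$

The average in Lemma 3 is therefore at least $1/5$. Rearranging gives

$$s\ge\frac{cn^2}{\rho^2(T+n\log^2(n))}.\qquad\blacksquare$$

A sketch of size $s$ has capacity at most $s$, so Theorem 1 follows.

## V. Infinite-Precision Case

A real number can encode an entire data set, and a quadratic design may be arbitrarily ill-conditioned. So Theorem 2 cannot be obtained by rounding the measurements. Instead, we bound both the entropy and the conditional entropy of the sketch in terms of the same Jacobian minor, which then cancels.

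Let $q:\mathbb R^D\to\mathbb R^m$ be a vector of quadratic forms. For $J\subseteq[D]$ with $|J|=m$, let $p_J(x)$ be the minor of the Jacobian of $q$ on the columns $J$. It is a homogeneous polynomial of degree $m$. Define

$$\kappa=\max_J\ \max_{\|x\|\le1}|p_J(x)|.$$

*Lemma 5:* If $m\le D$ and $R\ge1$, then the image under $q$ of the ball $\{\|x\|\le R\}$ has Lebesgue measure at most $\kappa(18D^2R^2)^m$.

*Proof:* See Appendix B. $\blacksquare$

*Lemma 6:* Let $Z\sim\mathcal N(0,I_D)$ be independent of $V$, where $\mathbb E\|V\|^2\le3D$. For every vector $q$ of $m$ quadratic forms,

$$I(V;q(V+Z))\le Cm\log(D+m).$$

*Proof:* We first reduce to the case $\kappa>0$. Add $m$ coordinates, on which $V$ is zero and $Z$ is standard Gaussian, and replace $q_l(x)$ by $q_l(x)+\varepsilon x_{D+l}^2$. As $\varepsilon\to0$, the joint law of $V$ and the measurements converges weakly to the original one. Mutual information is lower semicontinuous under weak convergence. It therefore suffices to prove the bound $Cm\log(D)$ when $m<D$ and $\kappa>0$.

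Put $W=V+Z$ and $Y=q(W)$, and write $h$ for differential entropy. Choose $J$ and a unit vector $v$ with $|p_J(v)|=\kappa$.

*Lower bound on $h(Y\mid V)$.* Write $Z=Z'+\xi v$, where $\xi\sim\gamma$ is independent of $Z'$. By homogeneity, $p_J(W)$ is a polynomial in $\xi$ of degree $m$ with leading coefficient $p_J(v)$. For every complex number $\zeta$,

$$\mathbb E\log|\xi-\zeta|\ge\frac1{\sqrt{2\pi}}\int_{-1}^1\log|u|\,du\ge-1.$$

Factoring the polynomial gives $\mathbb E\log|p_J(W)|\ge\log(\kappa)-m$.

Now fix $V$ and the coordinates of $Z$ outside $J$. The map $Z_J\mapsto Y$ consists of $m$ polynomials of degree at most two, and its Jacobian determinant is $p_J(W)$. By Bézout's theorem, each value has at most $2^m$ preimages at which this determinant is non-zero. The change-of-variables formula for entropy gives

$$h(Y\mid V)\ge h(Y\mid V,Z_{J^c})\ge h(Z_J)+\mathbb E\log|p_J(W)|-m\log(2)\ge\log(\kappa)-m. \tag{6}$$

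*Upper bound on $h(Y)$.* Let $R=\lfloor\|W\|\rfloor+1$, so that $\mathbb ER\le1+2\sqrt D$. Since $R$ is a positive integer, its entropy satisfies $H(R)\le1+\log(\mathbb ER)$. Given $R$, the vector $Y$ lies in the set of Lemma 5. Hence

$$h(Y)\le H(R)+\log(\kappa)+m\,\mathbb E\log(18D^2R^2)\le\log(\kappa)+Cm\log(D). \tag{7}$$

Subtracting (6) from (7) proves the lemma. $\blacksquare$

Consider a quadratic sketch. After discarding linearly dependent forms, we have $m\le n^2$. The state $Y_k$ is a vector of $m$ quadratic forms in the $nk$ sample entries. By Lemma 6, the sketch has capacity at most $Cm\log(nT)$. Lemma 4 now gives Theorem 2.

## VI. Recovery Algorithms

Let $\hat\Sigma$ be the empirical second-moment matrix of $T'\ge T_0$ samples. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,

$$\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le\eta:=C\sqrt{\log(n)/T'}\le\rho/8. \tag{8}$$

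By polarization, a real bilinear form $a^\top\hat\Sigma b$ costs two measurements of the form (1).

We also use the *sign test*. It accepts $(i,j)$ if the average of $\operatorname{sgn}(x_t(i))\operatorname{sgn}(x_t(j))$ over $T_0$ samples exceeds $\rho/\pi$ in magnitude. That average has mean $\frac2\pi\arcsin(\sigma_{ij})$. By Hoeffding's inequality, the test errs on a given pair with probability at most $n^{-3}$.

**Counting Algorithm** This is the sketch of [5]. Use $T'=T$, and let $B=\lceil20K+640n^2\eta^2/\rho^2\rceil$. Choose independent random maps $g,g':[n]\to\mathbb Z_B$ and $\xi,\xi':[n]\to\{\pm1\}$. Form the counters

$$z_b=\sum_{g(i)+g'(j)=b}\xi(i)\xi'(j)(\hat\Sigma-I)_{ij},\qquad b\in\mathbb Z_B.$$

Estimate $\sigma_{ij}$ by $\xi(i)\xi'(j)z_{g(i)+g'(j)}$. Take the median over $\mathcal O(\log(n))$ independent choices of the maps, and accept the pairs whose median exceeds $\rho/2$ in magnitude.

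**Storing Algorithm** Use $T'=T_0$. Measure all entries of $F=\hat\Sigma\Omega$, where $\Omega\in\mathbb R^{n\times T_0}$ is a Gaussian matrix. Compute $F(\Omega^\top F)^+F^\top$, where $+$ denotes the pseudoinverse. Accept the pairs whose entry exceeds $\rho/2$ in magnitude.

**Scanning Algorithm** Split the coordinates into as few groups as possible of size at most $b=\lfloor s/(4T_0)\rfloor$. For each pair of groups, including a group with itself, read $T_0$ fresh samples and store their signs on those groups. Apply the sign test to the corresponding pairs, add the accepted ones to a list capped at $K$, and erase the signs.

### A. Analysis of the Counting and Storing Algorithms

Suppose that $T\ge n$, and use the counting algorithm. Fix samples satisfying (8) and a pair $i<j$. Any other entry shares its counter with probability $1/B$. So with probability at least $0.9$, no other non-zero entry of $\Sigma-I$ does.

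The products $\xi(i')\xi'(j')$ are orthonormal. Hence the other entries of $\hat\Sigma-\Sigma$ contribute an error of mean square at most $n^2\eta^2/B\le\rho^2/640$. This error exceeds $\rho/8$ in magnitude with probability at most $0.1$. Each estimate is thus within $\rho/4$ of $\sigma_{ij}$ with probability at least $0.8$, and all the medians are with probability $1-\mathcal O(1/n)$.

Each discrete Fourier coefficient of $(z_b)$ is a complex bilinear form in $\hat\Sigma-I$, and costs at most eight measurements. The total is $\mathcal O(B\log(n))=\mathcal O(M^*\log^2(n))$.

For a finite sketch, round each sample's contribution to each counter to a multiple of $\rho/8$. This changes the estimates by at most $\rho/16$. Add the resulting integers modulo a sufficiently large polynomial in $nT$. Under (8) the final sums do not overflow, so $\mathcal O(\log(nT))$ bits per counter suffice.

Now suppose that $T<n$, so that $M^*\ge n/(2\rho^2)$, and use the storing algorithm. The matrix $\hat\Sigma$ is positive semidefinite of rank at most $T_0$. Almost surely $\hat\Sigma^{1/2}\Omega$ has the same range as $\hat\Sigma$, which gives $F(\Omega^\top F)^+F^\top=\hat\Sigma$. Exact recovery follows from (8), with $2nT_0=\mathcal O(M^*\log(n))$ measurements. For a finite sketch, keep the multiset of the $T_0$ sign vectors and apply the sign test. Theorem 3 follows.

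### B. Analysis of the Scanning Algorithm

The stored signs occupy at most $s/2$ bits. The list and the position in the stream occupy $\mathcal O(K\log(n)+\log(T_0))\le s/2$ bits. There are at most $\lceil n/b\rceil^2\le(1+8nT_0/s)^2$ pairs of groups. A union bound over the $N$ sign tests gives Theorem 4.

**Remark** The same algorithm handles $r$-wise correlations. It stores $r$ groups at a time for $\mathcal O(r\log(n)/\rho^2)$ samples and tests the empirical means of their $r$-fold products. Take constant $\rho$, $r=\lfloor\log(n)/\log\log(n)\rfloor$ and $s=n/\log^8(n)$. Then it uses $(\log(n))^{\mathcal O(r)}=n^{\mathcal O(1)}$ samples. By Theorem 5, additive sketches of the same size need $n^{\Omega(\log(n)/\log\log(n))}$ samples.

## VII. Conclusion

We determined, up to logarithmic factors, the smallest sketch that reveals the support of a sparse covariance matrix from $T$ samples. Either hashed second moments or a few stored samples are optimal among all order-invariant sketches, and both can be realized by quadratic measurements. Algorithms that use the order of the stream can need exponentially fewer samples. We did not determine the logarithmic factors, and our lower bounds do not cover sketches whose feature map depends on the index of the sample.

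## Appendix

### A. Proof of Lemma 2

For $|\alpha|\le1$, let $U_\alpha f(x)=\int f(\alpha x+\sqrt{1-\alpha^2}\,z)\,d\gamma(z)$. These operators satisfy $U_\alpha U_{\alpha'}=U_{\alpha\alpha'}$, and $U_\alpha$ has kernel $\Lambda_\alpha$ when $|\alpha|<1$. For a probability density $f$ with respect to $\gamma$, let $\mathrm{Ent}(f)=\int f\log(f)\,d\gamma$. We use three known facts.

1) Entropy contracts: $\mathrm{Ent}(U_\alpha f)\le\alpha^2\mathrm{Ent}(f)$ [20].
2) The orthonormal Hermite polynomials $h_d$ satisfy Mehler's formula $\Lambda_\alpha(x,x')=\sum_{d\ge0}\alpha^dh_d(x)h_d(x')$. By hypercontractivity, $\int h_d^4\,d\gamma\le9^d$ [20].
3) Let $H$ be an $n\times k$ matrix with i.i.d. centered entries, where $n\ge3$. Then $\mathbb E\|H\|^2\le C(\mathbb E\max_i\|H_{i\cdot}\|^2+\mathbb E\max_t\|H_{\cdot t}\|^2)$ [21].

*Revealing the rows.* Let $X_i$ be the $i$-th row of $X$, and let $X_{<i}$ denote the earlier rows. Let $f_{it}$ be the conditional density of $X_{it}$ given $(Y,X_{<i})$, with respect to $\gamma$. Independence of the entries and the chain rule give

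$$\sum_{i,t}\mathbb E\,\mathrm{Ent}(f_{it})=\sum_{i,t}I(X_{it};Y,X_{<i})\le\sum_iI(X_i;Y\mid X_{<i})\le s. \tag{9}$$

Set

$$\tilde f_{it}=U_{2\beta}f_{it},\qquad g_{it}=\sqrt{\tilde f_{it}}-1,\qquad\Gamma=\sum_{i,t}\int g_{it}^2\,d\gamma.$$

Squared Hellinger distance is at most relative entropy. Together with the first fact and (9), this gives

$$\mathbb E\Gamma\le\tau:=4\beta^2s.$$

Let $\psi=\Lambda_{1/2}-1$, which integrates to zero in each argument. Since $U_\beta=U_{1/2}U_{2\beta}$, for $j<i$ we have

$$\mathbb E[\Lambda_\beta(X_{it},X_{jt})-1\mid Y,X_{<i}]=\int\psi(x,X_{jt})\big(2g_{it}(x)+g_{it}(x)^2\big)\,d\gamma(x).$$

By Jensen's inequality, the sum in the lemma is at most $2\mathbb ER_1+\mathbb ER_2$, where

$$R_1=\sum_{j<i}\Big|\sum_t\int\psi(x,X_{jt})g_{it}(x)\,d\gamma(x)\Big|,\qquad R_2=\sum_{j<i}\sum_t\int|\psi(x,X_{jt})|\,g_{it}(x)^2\,d\gamma(x).$$

*The term $R_1$.* Define the $n\times k$ matrices $H_d=[h_d(X_{jt})]$ and $B_d=[\int g_{it}h_d\,d\gamma]$. Then $\|B_d\|_F^2\le\Gamma$. By Mehler's formula, the inner sums in $R_1$ are entries of $\sum_{d\ge1}2^{-d}B_dH_d^\top$. The absolute entries of an $n\times n$ matrix sum to at most $n$ times its Frobenius norm. Hence

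$$R_1\le n\sqrt\Gamma\sum_{d\ge1}2^{-d}\|H_d\|.$$

Each squared row norm of $H_d$ has mean $k$ and variance at most $9^dk$. Their maximum therefore has mean at most $k+3^d\sqrt{nk}$. For columns, the corresponding bound is $n+3^d\sqrt{nk}$. The third fact gives $\mathbb E\|H_d\|^2\le C3^d(k+n)$. Since $\sqrt3<2$, the Cauchy–Schwarz inequality yields

$$\mathbb ER_1\le Cn\sqrt{\tau(k+n)}. \tag{10}$$

*The term $R_2$.* Let $W_{it}(x)=\sum_{j<i}|\psi(x,X_{jt})|$ and $\bar W_{it}(x)=W_{it}(x)-\mathbb EW_{it}(x)$. For each $x$ we have $\mathbb EW_{it}(x)\le2n$, because $\Lambda_{1/2}(x,\cdot)$ is a probability density. The summands of $W_{it}(x)$ are independent, so

$$\mathbb E\int\bar W_{it}^2\,d\gamma\le n\sum_{d\ge1}4^{-d}=\frac n3.$$

The function $\bar W_{it}$ depends only on $X_{<i}$. Since $X_{it}$ is independent of $X_{<i}$, we have $\mathbb E[\tilde f_{it}(x)\mid X_{<i}]=1$ for almost every $x$. Also $g_{it}^2\le\tilde f_{it}+1$. It follows that

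$$\mathbb E\int\bar W_{it}^2g_{it}^2\,d\gamma\le\frac{2n}3.$$

By the Cauchy–Schwarz inequality,

$$\mathbb ER_2\le2n\,\mathbb E\Gamma+\sqrt{\mathbb E\Gamma}\,\Big(\sum_{i,t}\mathbb E\int\bar W_{it}^2g_{it}^2\,d\gamma\Big)^{1/2}\le2n\tau+n\sqrt{\tau k}. \tag{11}$$

Finally, $\tau\le4n$ implies $\tau\le2\sqrt{\tau n}$. Combining (10) and (11) proves the lemma. $\blacksquare$

### B. Proof of Lemma 5

Write $q_l(x)=x^\top Q_lx$ with $Q_l$ symmetric. For $\lambda\in\mathbb R^m$, let $F(\lambda)=I-\sum_l\lambda_lQ_l$. We cover almost all of the image using a family of points parametrized by $\lambda$.

The set $\{(\lambda,x):\det F(\lambda)=0\}$ has measure zero in $\mathbb R^{m+D}$. So does its image $\mathcal Z$ under the polynomial map

$$(\lambda,x)\mapsto(q(x),F(\lambda)x)\in\mathbb R^{m+D}.$$

By Fubini's theorem, there is a vector $b$ with $\|b\|\le1$ such that $(y,b)\notin\mathcal Z$ for almost every $y$. By Sard's theorem, almost every $y$ is also a regular value of $q$.

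Take a $y$ with both properties in the image of the ball, and let $x$ be a point of $q^{-1}(y)$ nearest to $b$. Then $\|x\|\le R+2\le3R$. The Lagrange multiplier rule gives $F(\lambda)x=b$ for some $\lambda$. Since $(y,b)\notin\mathcal Z$, the matrix $F(\lambda)$ is invertible.

Define $x(\lambda)=F(\lambda)^{-1}b$, and let $\mathcal D$ be the set of $\lambda$ for which $x(\lambda)$ is defined and has norm at most $3R$. We have shown that $q(x(\mathcal D))$ contains the image of the ball, up to a null set. By the area formula and the Cauchy–Binet formula, its measure is at most

$$\sum_J\int_{\mathcal D}|p_J(x(\lambda))|\,|\det x_J'(\lambda)|\,d\lambda\le\kappa(3R)^m\sum_J\int_{\mathcal D}|\det x_J'(\lambda)|\,d\lambda, \tag{12}$$

where $x_J'$ is the Jacobian of the coordinates of $x(\lambda)$ in $J$.

Fix $J$ and $u\in\mathbb R^m$. By Cramer's rule, multiplying $x_J(\lambda)=u$ by $\det F(\lambda)$ gives $m$ polynomial equations of degree at most $D$. A solution in $\mathcal D$ with $\det x_J'(\lambda)\ne0$ is a non-degenerate solution of this system. By Bézout's theorem there are at most $D^m$ such solutions.

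Since $x_J(\mathcal D)\subseteq[-3R,3R]^m$, the area formula bounds each integral on the right of (12) by $D^m(6R)^m$. There are at most $D^m$ sets $J$, so (12) is at most $\kappa(18D^2R^2)^m$. $\blacksquare$

### C. Proof of Theorem 5

Let $N_r=\binom nr$ and $N'=\binom n{r-1}$. Let $P_0$ be the uniform law on $\{\pm1\}^n$, and let $X\in\{\pm1\}^{n\times k}$ hold $k$ samples from it. Let $\mu$ and $\nu_\theta$ be the laws of $\phi(x)$ under $P_0$ and under the law with parameter $\theta$.

Define the $n\times k$ matrix $B$ by $B_{it}=\mathbb E[X_{it}\mid Y_k,X_{<i}]$. Pinsker's inequality and the chain rule in (9) give $\mathbb E\|B\|_F^2\le2s$.

Let $H$ be the $N'\times k$ matrix with entries $H_{Jt}=\prod_{j\in J}X_{jt}$, where $|J|=r-1$. Its columns are independent, with identity covariance and squared norm $N'$. The matrix Chernoff bound [22, Theorem 5.1.1] states that independent positive semidefinite $d\times d$ matrices $M_t$ of norm at most $b$ satisfy

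$$\mathbb E\Big\|\sum_tM_t\Big\|\le(e-1)\Big\|\sum_t\mathbb EM_t\Big\|+b\log(d).$$

Hence $\mathbb E\|H\|^2\le2k+N'\log(N')$.

Write $\theta=J\cup\{i\}$ with $i=\max\theta$. Given $(Y_k,X_{<i})$, the conditional expectation of the sum in (3) is $\rho(BH^\top)_{iJ}$. Different sets $\theta$ give different entries. By the inequalities of Jensen and Cauchy–Schwarz,

$$\sum_\theta L_k(\theta)\le\rho\sqrt{N_r}\ \mathbb E\big[\|B\|_F\|H\|\big]\le C\rho\sqrt{N_r\,s\,(k+N'\log(N'))}.$$

The decoder succeeds with probability at least $1/2$, and $N_r\ge6$. So the average of $\|\nu_\theta^T-\mu^T\|$ over $\theta$ is at least $1/2-1/N_r\ge1/3$. Lemma 1 and (5) now give

$$1\le\frac{C\rho^2s\,\big(T+N'\log^3(N')\big)}{N_r}.$$

We have $N'/N_r\le2r/n$ and $\log(N')\le r\log(n)$. Under the assumed bound on $s$, the term containing $N'$ contributes at most $1/2$. Therefore $T\ge cN_r/(s\rho^2)$. $\blacksquare$
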